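# On Polynomial Convergence of Hamiltonian Assisted Metropolis Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hamiltonian assisted Metropolis sampling (HAMS), friction is part of the proposal, so a rejected step negates the momentum without damping it. We ask what this does to the convergence rate. For every smooth, strongly log-concave target, Metropolis-adjusted Bussi–Parrinello (BP) sampling is shown to converge no faster than polynomially, whatever the step size and friction. The same holds for HAMS, except for at most countably many preconditioning matrices. For the algorithms with two noise vectors, under a step size restriction, we determine the exact polynomial exponent in every dimension. It has a closed form when the tails are Gaussian. For a stiff univariate Gaussian target, HAMS-A and BP have infinite asymptotic variance when tuned to an acceptance rate between 50% and 78.3%. In contrast, the position friction in HAMS-$k$ secures a central limit theorem under Gaussian tails.

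**Key words and phrases.** Central limit theorem; Effective sample size; Generalized reversibility; Geometric ergodicity; Langevin dynamics; Markov chain Monte Carlo.

## 1. Introduction

Many algorithms for sampling from $\pi(x)\propto\exp\{-U(x)\}$ introduce a momentum $u$ and work with the density
$$\pi(x,u)\propto \exp\{-H(x,u)\},\qquad H(x,u)=U(x)+|u|^2/2 .$$
A discretization of Langevin dynamics can be made to preserve this density in two ways. One is to test only the deterministic leapfrog step, and to apply friction and noise regardless of the outcome (Horowitz, 1991). The other is to test the entire stochastic update, and to move from $(x,u)$ to $(x,-u)$ upon rejection (Scemama et al., 2006; Bussi and Parrinello, 2007). Song and Tan (2020, 2021) developed the second approach into a general framework, whose main example is HAMS.

Song and Tan (2021) computed the acceptance rate of HAMS under $\mathcal N(0,\gamma^{-1})$. They computed its convergence rate under $\mathcal N(0,1)$, where nothing is rejected and convergence is geometric. It is natural to ask for the convergence rate once rejections occur.

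An example shows why the answer may change. Take $\gamma>1$, $x=0$ and a large $u$. Proposals from both $(0,u)$ and $(0,-u)$ are almost always rejected. Each rejection exchanges these two states, and friction never acts. We call such a pair a trap. Traps are rare, but the time needed to leave one is a power of its inverse probability.

Earlier work does not settle the question. For generalized Metropolis–Hastings chains, Thin et al. (2020) proved convergence in total variation, without a rate. Geometric ergodicity is known under suitable tail conditions for the Metropolis-adjusted Langevin algorithm (Roberts and Tweedie, 1996a) and for Hamiltonian Monte Carlo (Livingstone et al., 2019; Durmus et al., 2020). The mixing bounds of Bou-Rabee and Oberdörster (2024) and Bou-Rabee (2026) concern kinetic samplers of Horowitz's type. In all these results with rates, the momentum is refreshed after a rejection. It is well understood that states with small acceptance probability give lower bounds on convergence (Roberts and Tweedie, 1996b; Andrieu et al., 2022; Brown and Jones, 2022). The work here lies in showing that traps are unavoidable, and that they alone determine the rate.

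We obtain four sets of results. First, we define an exponent $\nu$ from the tails of $U$ and show that convergence is no faster than $n^{-\nu}$. For BP and for HAMS with two noise vectors, this exponent is attained (Section 3). Second, we prove that $\nu$ is finite for essentially every strongly log-concave target, because the leapfrog map preserves volume (Section 4). Third, we calculate $\nu$ under Gaussian tails (Section 5). Finally, we derive the consequences for effective sample sizes, and show how position friction and momentum refreshment act as remedies (Sections 6–7). All proofs are in the Supplement.

**Notation.** The dimension of $x$ is $d$. For $z=(x,u)$, write $\bar z=(x,-u)$. The Euclidean norm is $|\cdot|$, the total variation distance is $\|\cdot\|$, and $b_+=\max(b,0)$. The letters $c,C$ denote positive constants, which may depend on the target and the tuning parameters.

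## 2. Review of HAMS

HAMS is specified by a matrix $A=\begin{pmatrix}a_1&a_2\\a_2&a_3\end{pmatrix}$ with $0\le A\le 2I$. Given $(x,u)$, it draws $(Z^{(1)},Z^{(2)})\sim\mathcal N\{0,(2A-A^2)\otimes I\}$ and proposes
$$
\begin{aligned}
y&=x-a_1\nabla U(x)+a_2u+Z^{(1)},\\
u^*&=(a_3-1)u-a_2\nabla U(x)+Z^{(2)}+\phi\{y-x-\nabla U(y)+\nabla U(x)\}.
\end{aligned}
$$
We use the default $\phi=a_2/(2-a_1)$. The next state is $(y,u^*)$ with probability $\min(1,e^{-\Delta G})$, and $(x,-u)$ otherwise. By Corollary 2 of Song and Tan (2021), with $g=\nabla U(x)+\nabla U(y)$,
$$
\Delta G=U(y)-U(x)+\frac{g^{\mathrm T}\{a_1g-2(a_2u+Z^{(1)})\}}{2(2-a_1)}. \tag{1}
$$
We assume $0<a_2^2<a_1(2-a_1)$. This excludes only proposals $y$ that ignore the momentum or are deterministic.

It is convenient to write the update as
$$
\begin{aligned}
v&=\rho u+\sigma\xi_1, & y&=x-a\nabla U(x)+hv,\\
v^*&=v-\tfrac ah\{\nabla U(x)+\nabla U(y)\},\quad & u^*&=\rho v^*+\beta(u-\rho v)+\sigma\sqrt{1-\beta^2}\,\xi_2,
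\end{aligned}\tag{2}
$$
where $\xi_1,\xi_2$ are independent $\mathcal N(0,I)$ vectors and
$$h^2=a(2-\gamma_0a),\qquad 0<|\rho|<1,\qquad \sigma^2=1-\rho^2,\qquad |\beta|\le1 .$$

**Lemma 1.** *HAMS has the form (2), with $\Delta G=H(y,v^*)-H(x,v)$ and*
$$\gamma_0=1,\quad a=a_1,\quad \rho=\frac{a_2}{h},\quad 1+\beta=\frac{\det A}{a\sigma^2},\quad 1-\beta=\frac{\det(2I-A)}{(2-a)\sigma^2}.$$

Song and Tan parametrize $A$ by a step size $\epsilon\in(0,1]$ and coefficients $c_1,c_2\in(0,1]$:
$$
a_1=2-c_1(2-\omega),\quad a_2=\epsilon\sqrt{c_1c_2},\quad a_3=c_2(2-\omega),\qquad \omega=1-\sqrt{1-\epsilon^2}. \tag{3}
$$
Then $\det A=2c_2(1-c_1)(2-\omega)$ and $\det(2I-A)=2c_1(1-c_2)(2-\omega)$. HAMS-A has $c_1=1$ and $\beta=-1$. HAMS-B has $c_2=1$ and $\beta=1$. HAMS-$k$, for $k>0$, has $c_1=e^{-k\epsilon^2/2}$ and $c_2<1$, so that $|\beta|<1$.

Metropolis-adjusted BP with friction $\eta>0$ (Song and Tan, 2021, Supplement, Section I.3) also has the form (2), again with $\Delta G=H(y,v^*)-H(x,v)$. Its parameters are
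$$\gamma_0=0,\qquad a=\epsilon^2/2,\qquad \rho^2=e^{-\eta\epsilon},\qquad \beta=0 .$$
We treat all these algorithms together and denote the transition kernel by $P$.

Define
$$v(x,y)=\frac{y-x+a\nabla U(x)}h,\qquad F(x,y)=U(x)+\frac{|v(x,y)|^2}2 .$$
In (2) we have $v=v(x,y)$ and $v^*=-v(y,x)$. Hence $\Delta G$ equals $\Delta(x,y)=F(y,x)-F(x,y)$, and the probability of acceptance from $z=(x,u)$ is
$$
p(z)=(2\pi h^2\sigma^2)^{-d/2}\int e^{-J(z,y)}\,\mathrm dy,\qquad J(z,y)=\frac{|v(x,y)-\rho u|^2}{2\sigma^2}+\Delta(x,y)_+ . \tag{4}
$$

## 3. Tail limits and the convergence rate

Throughout, we assume at least one of the following conditions, with $0<m\le L$.

- **(G)** $U$ is $C^1$, and $\nabla U(x)=\Gamma x+o(|x|)$ as $|x|\to\infty$, where $\Gamma$ is symmetric with extreme eigenvalues $m$ and $L$.
- **(C)** $U$ is $C^2$, and $mI\le\nabla^2U(x)\le LI$ outside some ball.

Both conditions allow multimodal targets. Some results also use a step size condition.

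- **(S)** Either (G) holds with $aL<2$ and $\gamma_0a\le1$, or (C) holds with $a\max(L,\gamma_0)\le1/3$.

Here $aL<2$ is the stability condition for the leapfrog step. The inequality $\gamma_0a\le1$ is automatic for BP and HAMS-A.

As in the method of fluid limits (Fort et al., 2008), we look at the target on a large scale. Let $U_R(x)=R^{-2}U(Rx)$. Every sequence $R\to\infty$ has a subsequence along which $U_R$ and its gradient converge locally uniformly. Let $\mathcal W$ be the set of limits. Under (G), the only limit is $x^{\mathrm T}\Gamma x/2$. Under (C), limits exist by the Arzelà–Ascoli theorem. In both cases, each $W\in\mathcal W$ has a Lipschitz gradient and satisfies
$$W(0)=0,\qquad \nabla W(0)=0,\qquad mI\le\nabla^2W\le LI\ \text{ almost everywhere}.$$

A subscript $W$ will indicate that $U$ is replaced by $W$. Define
$$
J^*_W(z)=\min_yJ_W(z,y),\qquad D_W(z)=\min\{J_W^*(z),J_W^*(\bar z)\},
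$$
$$
\nu=\inf\left\{\frac{H_W(z)}{D_W(z)}:\ W\in\mathcal W,\ D_W(z)>0\right\}, \tag{5}
$$
with $\inf\emptyset=\infty$. On the logarithmic scale, the state $Rz$ has density $e^{-R^2H_W(z)}$ and holds the chain for $e^{R^2D_W(z)}$ iterations. We always have $\nu>0$, because $D_W(z)\le J_W(z,0)\le C|z|^2$ and $H_W(z)\ge c|z|^2$ uniformly in $W$.

Call an initial distribution *admissible* if it has a bounded density with compact support. When $|\beta|<1$, point masses are also called admissible.

**Proposition 1.** *Let $\mu$ be admissible.*

*(i) For any tuning parameters,*
$$\limsup_{n\to\infty}\frac{\log\|\mu P^n-\pi\|}{\log n}\ge-\nu .$$
*Under (G), the same holds with $\liminf$.*

*(ii) If $|\beta|<1$ and (S) holds, then $\|\mu P^n-\pi\|=O(n^{-\nu'})$ for every $\nu'<\nu$.*

Thus $\nu$ is the exact polynomial rate for BP and HAMS-$k$ under (S), from every starting point. If in addition (G) holds and $\nu<\infty$, then
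$$\|\mu P^n-\pi\|=n^{-\nu+o(1)} .$$

The main step in (ii) is to show that, far from the origin, no accepted move is typical both forward and backward in time. This leads to a polynomial drift condition of the type introduced by Jarner and Roberts (2002).

## 4. Failure of geometric ergodicity

Recall that $P$ is geometrically ergodic if $\|P^n(z,\cdot)-\pi\|\le C(z)\lambda^n$ for some $\lambda<1$, with $C(z)$ finite almost everywhere. In that case, conditioning $\pi$ on a bounded set where $C(z)$ is bounded gives an admissible $\mu$ that converges geometrically. By Proposition 1(i), this is impossible when $\nu<\infty$.

**Proposition 2.** *Suppose that $\{x:\nabla^2W(x)=\gamma_0I\}$ has Lebesgue measure zero for some $W\in\mathcal W$. Then $\nu<\infty$ for all tuning parameters.*

The proof does not locate a trap. If none existed, the energy along almost every leapfrog orbit could never rise again after falling. This contradicts recurrence, since the leapfrog map preserves volume.

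Preconditioning with a positive definite matrix $\hat\Sigma$ means applying the algorithm to $B^{\mathrm T}x$, where $\hat\Sigma^{-1}=BB^{\mathrm T}$.

**Corollary 1.** *Fix a target satisfying (G) or (C).*

*(i) Metropolis-adjusted BP has $\nu<\infty$, and is not geometrically ergodic, for every step size, friction and preconditioning matrix.*

*(ii) The same holds for HAMS with any tuning parameters, unless $\hat\Sigma$ belongs to an at most countable set determined by the target. Under (G), the only possible exception is $\hat\Sigma=\Gamma^{-1}$.*

An exception is necessary in (ii), since HAMS is rejection-free under a standard Gaussian target. Its geometric convergence there is lost under an arbitrarily small error in the variance. As another example, the posterior in logistic regression with prior $\mathcal N(0,\Sigma_0)$ satisfies (G) with $\Gamma=\Sigma_0^{-1}$. Every choice $\hat\Sigma\ne\Sigma_0$ then gives at best polynomial convergence, however well it approximates the posterior variance.

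## 5. Convergence rate under Gaussian tails

For $\gamma>0$, put $s=a^2\gamma(\gamma-\gamma_0)$ and
$$
\nu(\gamma)=
\begin{cases}
\dfrac{1+\sigma^2s}{\rho^2s}, & \gamma>\gamma_0,\\[2ex]
\infty, & \gamma=\gamma_0,\\[1ex]
\dfrac{1+\sigma^2s}{|s|\{1+\rho^2a(1-\gamma)/(2-a)\}}, & \gamma<\gamma_0=1 .
\end{cases}\tag{6}
$$

**Proposition 3.** *Suppose that (G) holds, $aL<2$ and $\gamma_0a\le1$. Then $\nu=\min_i\nu(\gamma_i)$, where $\gamma_1,\dots,\gamma_d$ are the eigenvalues of $\Gamma$.*

Although the acceptance step couples all coordinates, a single eigenvalue determines the exponent. For $\gamma>\gamma_0$, the worst traps have $x=0$ and a large momentum. For $\gamma<\gamma_0$, they have $u=0$ and a distant position. For BP, the formula reduces to
$$\nu=e^{\eta\epsilon}\left(1+\frac4{\epsilon^4L^2}\right)-1 .$$
The exponent is therefore large for small step sizes. It becomes small when the stiffest direction approaches its stability limit.

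## 6. Effective sample size and tuning

For the stationary chain, let $\bar f_n$ be the average of $f(x)$ over $n$ draws, and define
$$\mathrm{ESS}_n=\mathrm{Var}_\pi(f)/\mathrm{Var}(\bar f_n).$$
This is the quantity that Song and Tan (2021) estimate from within-chain and between-chain variances.

**Proposition 4.** *Let $f$ be a nonconstant polynomial in $x$.*

*(i) For any tuning parameters, $\liminf_n\log\mathrm{ESS}_n/\log n\le\nu$. Under (G), the same holds with $\limsup$. In particular, $n\mathrm{Var}(\bar f_n)$ is unbounded if $\nu<1$.*

*(ii) Suppose that $|\beta|<1$ and (S) holds. If $\nu>1$, then $\sqrt n(\bar f_n-\mathrm E_\pi f)$ has a Gaussian limit with finite variance. If $\nu\le1$, then $\mathrm{ESS}_n\ge n^{\nu-o(1)}$.*

A trap freezes the whole vector $x$. Hence one stiff direction can make the asymptotic variance infinite for every coordinate. The next result shows that this happens at ordinary acceptance rates.

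**Corollary 2.** *Let the target be $\mathcal N(0,\gamma^{-1})$. Consider BP with fixed $\eta>0$, or HAMS-A with any choice of $c_2<1$ that tends to 1 as $\epsilon\to0$. Choose $\epsilon$ so that the stationary acceptance rate is a fixed $\bar\alpha\in(1/2,1)$. Then*
$$\lim_{\gamma\to\infty}\nu=\frac14\tan^{4/3}\left(\frac{\pi\bar\alpha}2\right).$$
*The limit is less than 1 exactly when $\bar\alpha<(2/\pi)\arctan(2\sqrt2)=0.7836\ldots$*

For $\bar\alpha=0.6,\ 0.7,\ 0.8,\ 0.9$, the limits are about $0.38,\ 0.61,\ 1.12,\ 2.92$. The effect does not require an extreme $\gamma$. Take $\gamma=100$, HAMS-A with the default $a_3=(\sqrt2-\sqrt{a_1})^2$, and the 70% acceptance rate used for tuning in Song and Tan (2021). Then $a\approx0.0128$, $\rho^2\approx0.852$ and $\nu\approx0.90$, so that $\mathrm{ESS}_n/n\to0$.

The position friction in HAMS-$k$ was introduced to balance the acceptance rate against the spectral radius. It has a further benefit: it keeps $\sigma$ bounded away from zero, which makes traps shallower.

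**Corollary 3.** *Consider HAMS-$k$ with $k\ge1$ and $0<c_2<1$. Suppose either that (G) holds with $a\le1$ and $aL<2$, or that (C) holds with $m>1$ and $aL\le1/3$. Then $\nu>1$, and the central limit theorem in Proposition 4 holds.*

## 7. Momentum refreshment upon rejection

The traps with large momentum can be removed by refreshing the momentum in the manner of Horowitz (1991). Fix $0\le\tau<1$. Before each iteration, replace $u$ by $\tau u+\sqrt{1-\tau^2}\,\xi$ with $\xi\sim\mathcal N(0,I)$, and keep this change even if the proposal is rejected. This step preserves $\pi$ and needs no gradient.

**Proposition 5.** *Suppose that $|\beta|<1$, (S) holds and $m>\gamma_0$. Then the modified chain is geometrically ergodic for every $0\le\tau<1$.*

For BP, the condition $m>\gamma_0$ is automatic. For HAMS, it can be arranged by rescaling $x$. In these cases, the polynomial rate is due entirely to the absence of friction on rejected steps.

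## 8. Conclusion

Placing friction inside the acceptance test turns geometric convergence into polynomial convergence, with the exponent (5). For HAMS-A and HAMS-B, we have proved only that convergence is no faster than this rate; the matching upper bound uses $|\beta|<1$. We have not treated the central limit theorem at $\nu=1$, or Metropolis-adjusted BAOAB and ABOBA. Potentials of superquadratic growth, including those in the experiments of Song and Tan (2021), are outside our assumptions.

---

# Supplementary Material

## I. Technical details

### I.1 Proof of Lemma 1

Put $v=(a_2u+Z^{(1)})/h$. Since $\mathrm{Var}(Z^{(1)})=h^2\sigma^2I$, we may write $Z^{(1)}=h\sigma\xi_1$. This gives the first line of (2). Expanding $|v^*|^2-|v|^2$ shows that $H(y,v^*)-H(x,v)$ equals (1).

Since $\phi=\rho a/h$, the momentum update becomes
$$u^*-\rho v^*=(a_3-1)u+Z^{(2)}-\rho(1-a)v .$$
Define $\beta$ by $\beta\sigma^2=a_3-1-\rho^2(1-a)$. Substituting $a_2^2=\rho^2a(2-a)$ gives both stated expressions for $1\pm\beta$. The covariance of $Z^{(1)}$ and $Z^{(2)}$ is $a_2(2-a-a_3)I$. Hence $Z^{(2)}=\rho(2-a-a_3)\xi_1/\sigma+\zeta$, where $\zeta$ is independent of $\xi_1$ and has variance
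$$\frac{\det A\,\det(2I-A)}{h^2\sigma^2}\,I=\sigma^2(1-\beta^2)I .$$
Collecting terms gives $u^*-\rho v^*=\beta\sigma^2u-\beta\rho\sigma\xi_1+\zeta=\beta(u-\rho v)+\zeta$. ∎

### I.2 Auxiliary lemmas

**Lemma S1.** *The function $J_W^*$ is continuous. If $U_R\to W$ along a sequence $R\to\infty$ as in Section 3, then, locally uniformly in $z$,*
$$R^{-2}\min_yJ(Rz,y)\to J_W^*(z),\qquad -R^{-2}\log p(Rz)\to J_W^*(z).$$

**Proof.** We have $J(Rz,Ry)=R^2J_{U_R}(z,y)$, and $J_{U_R}\to J_W$ locally uniformly. For $z$ in a compact set, the first term of $J$ gives $J_{U_R}(z,y)\ge c|y|^2-C$ uniformly in $R$. The same bound holds for $J_W$. The minimizers thus stay bounded, which proves continuity and the first limit.

Next, $p(Rz)=CR^d\int e^{-R^2J_{U_R}(z,y)}\,\mathrm dy$. This integral is at most
$$\exp\{-(R^2-1)\min_yJ_{U_R}(z,y)\}\int e^{-J_{U_R}(z,y)}\,\mathrm dy .$$
A matching lower bound follows by integrating over a ball of small fixed radius around a minimizer of $J_W(z,\cdot)$. ∎

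Under (G), rotate the coordinates so that $\Gamma$ is diagonal. Put $t_i=1-a\gamma_i$ and $s_i=a^2\gamma_i(\gamma_i-\gamma_0)$. Then $\gamma_ih^2+t_i^2=1+s_i$, so that
$$
F_W(x,y)=\sum_i\frac{(1+s_i)x_i^2-2t_ix_iy_i+y_i^2}{2h^2},\qquad \Delta_W(x,y)=\sum_i\frac{s_i(y_i^2-x_i^2)}{2h^2}. \tag{S1}
$$
If $aL<2$ and $\gamma_0a\le1$, then
$$|t_i|<\min(1,1+s_i). \tag{S2}$$
This is clear when $s_i\ge0$. When $s_i<0$, we have $\gamma_i<\gamma_0=1$ and $a\le1$. Then $t_i>0$ and $1+s_i-t_i=a\gamma_i\{1-a(1-\gamma_i)\}>0$.

Now suppose that $|\beta|<1$. For $z=(x,u)$ and $z'=(y,u')$, put
$$w=u-\rho v(x,y),\qquad w^*=u'+\rho v(y,x).$$
By (2), $P(z,\mathrm dz')=K(z,z')\,\mathrm dz'+\{1-p(z)\}\delta_{\bar z}(\mathrm dz')$, where
$$
K(z,z')=C\exp\left\{-J(z,y)-\frac{|w^*-\beta w|^2}{2\sigma^2(1-\beta^2)}\right\}. \tag{S3}
$$
Since $K$ is positive and continuous, $P$ is irreducible and aperiodic, and compact sets are small. With $M(x,y)=\max\{F(x,y),F(y,x)\}$, expanding the squares gives
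$$H(z)+J(z,y)=M(x,y)+|w|^2/(2\sigma^2). \tag{S4}$$
Replacing $(z,z')$ by $(\bar z',\bar z)$ replaces $(w,w^*)$ by $(-w^*,-w)$. Hence (S3) and (S4) yield the generalized detailed balance
$$\pi(z)K(z,z')=\pi(z')K(\bar z',\bar z). \tag{S5}$$

**Lemma S2.** *Suppose that $|\beta|<1$ and (S) holds. For each $0<\theta<1$,*
$$
\Lambda_\theta(z,z'):=\left\{\frac{K(z,z')}{p(z)}\right\}^{1-\theta}\left\{\frac{K(\bar z',\bar z)}{p(\bar z')}\right\}^{\theta}\le Ce^{-c(|z|^2+|z'|^2)} .
$$

**Proof.** Suppose not. Since $\Lambda_\theta$ is continuous, there are $R_j\to\infty$ and unit vectors $(z_j,z_j')$ such that
$$\liminf_jR_j^{-2}\log\Lambda_\theta(R_jz_j,R_jz_j')\ge0 .$$
Pass to a subsequence along which $U_{R_j}\to W$ and $(z_j,z_j')\to(z,z')$. For the rest of the proof, all quantities refer to $W$. By (S3) and Lemma S1, the following two nonnegative expressions must vanish:
$$
J(z,y)-J^*(z)+\frac{|w^*-\beta w|^2}{2\sigma^2(1-\beta^2)},\qquad J(\bar z',x)-J^*(\bar z')+\frac{|w-\beta w^*|^2}{2\sigma^2(1-\beta^2)} .
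$$
Since $|\beta|<1$, it follows that $w=w^*=0$. By (S4), $y$ then minimizes
$$\tilde y\mapsto M(x,\tilde y)+\rho^2|\tilde y-y|^2/(2h^2\sigma^2).$$
The same holds with $x$ and $y$ exchanged.

Consequently, 0 lies in the Clarke subdifferential of $M(x,\cdot)$ at $y$. This set is the convex hull of limits of nearby gradients, and any null set may be ignored in taking the limits (Clarke, 1983, Section 2.3 and Theorem 2.5.1). Almost everywhere, the gradient of $M(x,\cdot)$ is that of $F(x,\cdot)$ or that of $F(\cdot,x)$. Writing $g_x=\nabla W(x)$, we obtain
$$
(1-\lambda)(y-x+ag_x)+\lambda\{h^2g_y-(I-aS)(x-y+ag_y)\}=0 \tag{S6}
$$
for some $\lambda\in[0,1]$ and symmetric $S$ with $mI\le S\le LI$. An equation of the same form holds with $x$ and $y$ exchanged. We consider the two alternatives in (S).

*Case 1: (G) holds, $aL<2$ and $\gamma_0a\le1$.* Here $S=\Gamma$, and (S6) reads $(1+\lambda s_i)y_i=t_ix_i$. By (S2), $|y|<|x|$ unless $x=y=0$. The exchanged equation gives the opposite inequality. Hence $x=y=0$.

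*Case 2: (C) holds and $a\max(L,\gamma_0)\le1/3$.* Put $\delta=y-x$. Then $g_y-g_x=\bar S\delta$ for some symmetric $\bar S$ with $mI\le\bar S\le LI$. This follows by mollifying $W$, averaging its Hessian along the segment, and passing to the limit. Equation (S6) becomes
$$(I-E_1)\delta+a(I+E_2)g_y=0,\qquad E_1=a\{(1-\lambda)\bar S+\lambda S\},\quad E_2=\lambda a(S-\gamma_0I).$$
Both $E_1$ and $E_2$ have operator norm at most $1/3$. Therefore
$$|ag_y+\delta|=|(I+E_2)^{-1}(E_1+E_2)\delta|\le|\delta| ,$$
which implies $\delta^{\mathrm T}g_y\le0$. The exchanged equation gives $\delta^{\mathrm T}g_x\ge0$. Thus $m|\delta|^2\le\delta^{\mathrm T}(g_y-g_x)\le0$. Hence $\delta=0$, then $g_y=0$, and so $x=y=0$.

In either case, $w=w^*=0$ now gives $u=u'=0$. This contradicts $|(z,z')|=1$. ∎

**Lemma S3.** *If $m>\gamma_0$ and $aL<2$, then $\Delta_W(x,x-a\nabla W(x))<0$ for all $W\in\mathcal W$ and $x\ne0$.*

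**Proof.** Put $g=\nabla W(x)$ and $y=x-ag$. The function $\tilde W=W-\gamma_0|\cdot|^2/2$ is strongly convex, with an $(L-\gamma_0)$-Lipschitz gradient. Let $\zeta=\nabla\tilde W(x)-\nabla\tilde W(y)$, which is nonzero. Then $\nabla W(y)=(1-\gamma_0a)g-\zeta$. The inequality
$$\tilde W(x)\ge\tilde W(y)+\nabla\tilde W(y)^{\mathrm T}(x-y)+\frac{|\zeta|^2}{2(L-\gamma_0)}$$
(Nesterov, 2004, Theorem 2.1.5) gives
$$W(x)-W(y)\ge\frac{h^2|g|^2}2-a\zeta^{\mathrm T}g+\frac{|\zeta|^2}{2(L-\gamma_0)} .$$
Moreover, $v_W(x,y)=0$ and $v_W(y,x)=hg-a\zeta/h$. Hence
$$\Delta_W(x,y)\le\left(\frac a{2-\gamma_0a}-\frac1{L-\gamma_0}\right)\frac{|\zeta|^2}2 ,$$
which is negative because $aL<2$. ∎

### I.3 Proof of Proposition 1

**Part (i).** We may assume $\nu<\infty$. Fix $W\in\mathcal W$ and $z_0$ with $D_0=D_W(z_0)>0$, and put $H_0=H_W(z_0)$. Note that $z_0\ne0$. Let $R\to\infty$ along a sequence such that $U_R\to W$. Under (G), let $R$ range over all large real numbers.

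Fix $0<\kappa<D_0/2$. Choose a closed ball $B$ around $z_0$, not containing 0, on which $D_W>D_0-\kappa$ and $H_W<H_0+\kappa$. Put
$$B_R=R(B\cup\bar B),\qquad \varepsilon_R=e^{-R^2(D_0-\kappa)},\qquad n=\lfloor e^{R^2(D_0-2\kappa)}\rfloor ,$$
so that $n\varepsilon_R\to0$. By Lemma S1, for large $R$ and all $z\in B_R$,
$$
p(z)\le\varepsilon_R,\qquad \sup_ye^{-J(z,y)}\le\varepsilon_R,\qquad \pi(z)\ge e^{-R^2(H_0+\kappa)} . \tag{S7}
$$

A rejection cannot take the chain out of $B_R$. In stationarity, the probability of entering $B_R$ at a given step equals that of leaving it, and is therefore at most $\varepsilon_R\pi(B_R)$. For any initial distribution $\mu'\le C\pi$, it follows that
$$
\mathrm P_{\mu'}(B_R\text{ is visited by time }n)\le\mu'(B_R)+Cn\varepsilon_R\pi(B_R). \tag{S8}
$$

If $\mu$ has a bounded density with compact support, take $\mu'=\mu$. Then $\mu'(B_R)=0$ for large $R$.

If $\mu=\delta_z$ and $|\beta|<1$, let $\mu'$ be the law of the first accepted state. By (S5) and (S3), its density at $z'$ is at most
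$$\frac{K(z,z')+K(\bar z,z')}{p(z)}\le C\pi(z')e^{-J(\bar z',x)} ,$$
where $C$ depends on $z$. Thus $\mu'\le C\pi$ and $\mu'(B_R)\le C\varepsilon_R\pi(B_R)$. Before the first acceptance the chain stays in $\{z,\bar z\}$, which is disjoint from $B_R$ for large $R$.

In both cases, (S8) gives $\mu P^n(B_R)=o\{\pi(B_R)\}$. The volume of $B_R$ tends to infinity, so for large $R$,
$$\|\mu P^n-\pi\|\ge\pi(B_R)/2\ge e^{-R^2(H_0+\kappa)}=n^{-(H_0+\kappa)/(D_0-2\kappa)+o(1)} .$$
Under (G), $n$ ranges over all large integers. Letting $\kappa\to0$ and taking the infimum over $(W,z_0)$ proves (i).

**Part (ii).** Put $q(z)=p(z)+p(\bar z)$ and fix $0<\nu'<\nu$. We first claim that
$$\pi(z)\le Cq(z)^{\nu'} . \tag{S9}$$
Otherwise, there are $z_j\to\infty$ with $H(z_j)\le-\nu'\log q(z_j)$. Apply Lemma S1 along a subsequence of $R_j=|z_j|$. This yields $W\in\mathcal W$ and a unit vector $z$ with $0<H_W(z)\le\nu'D_W(z)$, contrary to (5).

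Choose $\theta<1$ such that $r=\theta(1+\nu')>1$. Every $r\in(1,1+\nu)$ can be obtained in this way. Define
$$V_0=(\pi q)^{-\theta},\qquad V(z)=\{1+p(\bar z)/2\}V_0(z).$$
This choice combines three known ideas. Negative powers of an invariant density were used as drift functions by Roberts and Tweedie (1996b). The product $\pi q$ plays the role of the invariant density of the accepted states (Douc and Robert, 2011). The first factor in $V$ rewards reversal toward the direction that is easier to accept, a strategy suggested by Poncet (2017) for a different sampler.

By (S5),
$$
\frac{K(z,z')V_0(z')}{q(z)V_0(z)}=\left\{\frac{K(z,z')}{q(z)}\right\}^{1-\theta}\left\{\frac{K(\bar z',\bar z)}{q(z')}\right\}^{\theta}\le\Lambda_\theta(z,z').
$$
Using Lemma S2, $V\le3V_0/2$ and $V_0(\bar z)=V_0(z)$, we find
$$
\begin{aligned}
PV(z)&\le Ce^{-c|z|^2}q(z)V_0(z)+\{1-p(z)\}\{1+p(z)/2\}V_0(z)\\
&\le V(z)-\left(\tfrac12-Ce^{-c|z|^2}\right)q(z)V_0(z).
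\end{aligned}
$$
By (S9), $V\ge cq^{-r}$, so that $q\ge cV^{-1/r}$. Also, $V$ is continuous and bounded away from zero. After rescaling so that $V\ge1$, there is a compact set $\mathcal C$ with
$$PV\le V-cV^{1-1/r}+C\mathbf 1_{\mathcal C} . \tag{S10}$$

We use two published consequences of (S10), valid for an irreducible, aperiodic kernel and a small set $\mathcal C$. First, $\pi(V^{1-1/r})<\infty$ (Meyn and Tweedie, 1993, Theorem 14.0.1). Second, for distributions $\mu_1,\mu_2$ with $\mu_1(V)+\mu_2(V)<\infty$,
$$\sum_nn^{r-1}\iint\|P^n(z,\cdot)-P^n(z',\cdot)\|\,\mu_1(\mathrm dz)\,\mu_2(\mathrm dz')<\infty$$
(Douc et al., 2004, Proposition 2.5).

Put $d_n(z)=\|P^n(z,\cdot)-P^n(0,\cdot)\|$, which is at most 1 and nonincreasing in $n$. Taking $\mu_2=\delta_0$ shows that $\mu_1(d_n)=O(n^{-r})$ whenever $\mu_1(V)<\infty$. This applies to every admissible $\mu$, and to $\mu_1\propto V^{-1/r}\pi$. By Markov's inequality,
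$$\pi(d_n)\le n\,\pi(V^{-1/r}d_n)+\pi(V^{1/r}>n)=O(n^{1-r}).$$
Consequently,
$$
\|\mu P^n-\pi\|\le\mu(d_n)+\pi(d_n)=O(n^{1-r}),
$$
$$
b_n:=\int\|P^n(z,\cdot)-\pi\|\,\pi(\mathrm dz)\le2\pi(d_n)=O(n^{1-r}). \tag{S11}
$$
Since $r-1$ can be any number in $(0,\nu)$, this proves (ii). ∎

### I.4 Proofs of Proposition 2 and Corollary 1

In the proof of Proposition 2, all quantities refer to the given $W$. Write $g_x=\nabla W(x)$ and $S_x=\nabla^2W(x)$.

**Step 1: the set $\mathcal E=\{(x,y):\Delta(x,y)=0\}$ is null.** We repeatedly use Fubini's theorem, together with the fact that a locally Lipschitz map has zero derivative almost everywhere on its zero set. Differentiating $\Delta$ in $y$ and in $x$ shows that, almost everywhere on $\mathcal E$,
$$
\begin{aligned}
(1-\gamma_0a)g_y-g_x+S_y(x-y+ag_y)&=0,\\
(1-\gamma_0a)g_x-g_y+S_x(y-x+ag_x)&=0 .
\end{aligned}
$$
For fixed $y$, the first expression is Lipschitz in $x$. Differentiating it gives $S_x=S_y$ almost everywhere on $\mathcal E$. Adding the two equations then gives
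$$(S_y-\gamma_0I)(g_x+g_y)=0 .$$
Differentiating once more in $x$ yields $(S_y-\gamma_0I)S_x=0$. Since $S_x\ge mI$, we conclude that $S_y=\gamma_0I$ almost everywhere on $\mathcal E$. By hypothesis, $\mathcal E$ is null.

**Step 2: some leapfrog orbit has a strict local minimum of $H$.** Let $\Psi(x,v)=(y,v^*)$ be the leapfrog map in (2). It is a composition of three shears, so it preserves volume. It also satisfies $\Psi^{-1}(z)=\overline{\Psi(\bar z)}$. By Step 1, $\{H\circ\Psi=H\}$ is null. We claim that some $z$ satisfies
$$H(\Psi z)>H(z)\quad\text{and}\quad H(\Psi^{-1}z)>H(z). \tag{S12}$$

Suppose not. Put $N=\{H\circ\Psi<H\}$ and $N_b=N\cap\{H\le b\}$. If $z\in N$, then the failure of (S12) at $\Psi z$ gives $H(\Psi^2z)\le H(\Psi z)$. Hence $\Psi(N_b)\subset N_b$ up to a null set. These two sets have the same finite volume, so they agree up to a null set. Therefore
$$\int_{N_b}H\circ\Psi=\int_{N_b}H .$$
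Since $H\circ\Psi<H$ on $N_b$, the set $N_b$ is null for every $b$. Thus $N$ is null. The volume-preserving involution $z\mapsto\overline{\Psi z}$ maps $N$ onto $\{H\circ\Psi>H\}$, which is then null too. The whole space would be a union of three null sets, a contradiction.

**Step 3: this gives a trap.** Let $(x,v)$ satisfy (S12), and put $y^\pm=x-ag_x\pm hv$. Then $\Delta(x,y^+)>0$ and $\Delta(x,y^-)>0$. Set $u=v/\rho$. The first term of $J((x,\pm u),y)$ vanishes only at $y=y^\pm$, where the second term is positive. Since the minimum over $y$ is attained, $D_W(x,u)>0$. Hence $\nu<\infty$. ∎

For Corollary 1, fix one $W\in\mathcal W$. Conditions (G) and (C) are preserved by invertible linear maps. After preconditioning with $\hat\Sigma^{-1}=BB^{\mathrm T}$, the function $W(B^{-\mathrm T}\,\cdot)$ is a tail limit, with Hessian $B^{-1}(\nabla^2W)B^{-\mathrm T}$. This Hessian is almost everywhere nonzero, which proves (i). It equals $I$ exactly where $\nabla^2W=\hat\Sigma^{-1}$. The sets $\{\nabla^2W=\hat\Sigma^{-1}\}$ are disjoint for different $\hat\Sigma$, so at most countably many have positive measure. Under (G), $\nabla^2W\equiv\Gamma$. This proves (ii). ∎

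### I.5 Proof of Proposition 3

In the coordinates of (S1),
$$
2h^2J_W(z,y)=\sum_i\frac{(y_i-t_ix_i-h\rho u_i)^2}{\sigma^2}+\Big\{\sum_is_i(y_i^2-x_i^2)\Big\}_+ .
$$
For scalars with $1+\sigma^2s>0$,
$$
\min_y\left\{\frac{(y-b)^2}{\sigma^2}+s(y^2-x^2)\right\}=s\left(\frac{b^2}{1+\sigma^2s}-x^2\right),
$$
and the minimum is attained at $y=b/(1+\sigma^2s)$. We need two special cases.

- (a) If $s_i\ge0$, $x=0$ and $b=h\rho u_i$, the minimum is $h^2u_i^2/\nu(\gamma_i)$.
- (b) If $s_i<0$, $x=x_i$ and $b=t_ix_i$, the minimum is $h^2\gamma_ix_i^2/\nu(\gamma_i)$.

Case (b) uses $1+\sigma^2s_i-t_i^2=\gamma_ih^2+\rho^2|s_i|$ and $|s_i|/(\gamma_ih^2)=a(1-\gamma_i)/(2-a)$.

**Upper bound on $\nu$.** If $s_i>0$, let $u_i$ be the only nonzero coordinate of $z$. If $s_i<0$, let $x_i$ be the only one. Removing the positive-part operation can only decrease $J_W$, and the resulting minimization separates over coordinates. By (a) or (b), $D_W(z)\ge H_W(z)/\nu(\gamma_i)$. Hence $\nu\le\min_i\nu(\gamma_i)$.

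**Lower bound on $\nu$.** Given any $z=(x,u)$, define vectors $y',y''$ by
$$
(y_i',y_i'')=
\begin{cases}
\big(t_ix_i,\ \ h\rho u_i/(1+\sigma^2s_i)\big), & s_i\ge0,\\
\big(t_ix_i/(1+\sigma^2s_i),\ \ h\rho u_i\big), & s_i<0 .
\end{cases}
$$
Evaluate $2h^2J_W$ at $(x,\pm u)$ and $y=y'\pm y''$. For either sign, its first sum equals
$$\sum_{s_i\ge0}\frac{(y_i''-h\rho u_i)^2}{\sigma^2}+\sum_{s_i<0}\frac{(y_i'-t_ix_i)^2}{\sigma^2}.$$
Choose the sign so that $\pm\sum_is_iy_i'y_i''\le0$. By (S2), $|y_i'|\le|x_i|$ for every $i$. Discarding nonpositive terms gives
$$\sum_is_i(y_i^2-x_i^2)\le\sum_{s_i\ge0}s_i(y_i'')^2+\sum_{s_i<0}s_i\{(y_i')^2-x_i^2\} .$$
The right side is nonnegative, so it also bounds the positive part of the left side. By (a) and (b),
$$D_W(z)\le\sum_{s_i\ge0}\frac{u_i^2}{2\nu(\gamma_i)}+\sum_{s_i<0}\frac{\gamma_ix_i^2}{2\nu(\gamma_i)}\le\frac{H_W(z)}{\min_i\nu(\gamma_i)} .$$
This completes the proof. ∎

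### I.6 Proof of Proposition 4

For (i), assume $\nu<\infty$ and use $B_R$ and $n$ from Section I.3. From any state in $B_R$, the first $n$ proposals are all rejected with probability at least $1-n\varepsilon_R\ge1/2$. On this event, $\bar f_n=f(x)$. The Lebesgue integral of $(f-\mathrm E_\pi f)^2$ over $B_R$ tends to infinity. Hence, by (S7), for large $R$,
$$\mathrm{Var}(\bar f_n)\ge\frac12\int_{B_R}(f-\mathrm E_\pi f)^2\,\mathrm d\pi\ge e^{-R^2(H_0+\kappa)} .$$
The conclusion follows as in Proposition 1(i).

For (ii), the strong mixing coefficients of the stationary chain are at most $b_n$, and $f$ has moments of every order $\ell>2$. The inequality of Davydov (1968) bounds the lag-$j$ covariance in absolute value by $C_\ell b_j^{1-2/\ell}$. The theorem of Ibragimov (1962) gives a central limit theorem with finite variance whenever $\sum_jb_j^{1-2/\ell}<\infty$.

By (S11), $b_j=O(j^{-\nu'})$ for every $\nu'<\nu$. If $\nu>1$, the series converges for suitable $\nu'$ and $\ell$. If $\nu\le1$, summing the covariances gives $\mathrm{Var}(\bar f_n)=O(n^{-\nu'(1-2/\ell)})$. Letting $\nu'\to\nu$ and $\ell\to\infty$ proves the claim. ∎

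### I.7 Proofs of Corollaries 2 and 3

For both algorithms in Corollary 2, Song and Tan (2021, Section 6 and Supplement, Section I.3) proved that
$$\bar\alpha=1-\frac2\pi\arctan\sqrt{\frac{\mathrm E[\Delta G]}2},\qquad \mathrm E[\Delta G]=\frac{a^3\gamma(\gamma-\gamma_0)^2}{2(2-\gamma_0a)} .$$
Fixing $\bar\alpha$ and letting $\gamma\to\infty$ therefore gives $a\to0$ and
$$a\gamma\to2\cot^{2/3}(\pi\bar\alpha/2)<2 .$$
Thus Proposition 3 applies for large $\gamma$. We have $\rho^2=c_2$ for HAMS-A and $\rho^2=e^{-\eta\epsilon}$ for BP, so $\rho^2\to1$. Also $s\to4\cot^{4/3}(\pi\bar\alpha/2)$. Substitution in (6) proves Corollary 2. ∎

For HAMS-$k$, (3) gives $\rho^2=c_2\omega/a$ and $a-\omega=(2-a)(c_1^{-1}-1)$. Since $c_1^{-1}-1\ge k\epsilon^2/2$ and $\epsilon^2=\omega(2-\omega)\ge\omega(2-a)$,
$$\frac{\sigma^2}{\rho^2}\ge\frac{a-\omega}\omega\ge\frac{k(2-a)^2}2 . \tag{S13}$$

Suppose that (G) holds with $a\le1$ and $aL<2$. For an eigenvalue $\gamma>1$, we have $s=a\gamma(a\gamma-a)<2(2-a)$. Therefore
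$$\nu(\gamma)=\frac{\sigma^2}{\rho^2}+\frac1{\rho^2s}>\frac{(2-a)^2}2+\frac1{2(2-a)}\ge\sqrt{2-a}\ge1 .$$
For $\gamma<1$, we have $|s|\le1/4$, and the factor in braces in (6) is at most 2. Hence $\nu(\gamma)\ge3/2$. Proposition 3 gives $\nu>1$.

Suppose instead that (C) holds with $m>1$ and $aL\le1/3$. Taking $y=x-a\nabla W(x)$ and using Lemma S3 gives
$$D_W(z)\le\frac{\rho^2|u|^2}{2\sigma^2}\le\frac{\rho^2}{\sigma^2}H_W(z).$$
Since $a<1/3$, (S13) yields $\nu\ge25/18$. In both cases $|\beta|<1$ and (S) holds, so Proposition 4(ii) applies. ∎

### I.8 Proof of Proposition 5

Let $V=e^{H/2}$. By (S5) and Lemma S2,
$$
\frac{PV(z)}{V(z)}=1-p(z)+\int\{K(z,z')K(\bar z',\bar z)\}^{1/2}\,\mathrm dz'\le\psi(z):=1-p(z)+Ce^{-c|z|^2}.
$$
Fix $v$ and a sequence $x_j\to\infty$. Along a subsequence, $U_{|x_j|}\to W$ and $x_j/|x_j|\to x\ne0$. By Lemma S3,
$$|x_j|^{-2}\Delta(x_j,x_j-a\nabla U(x_j)+hv)\to\Delta_W(x,x-a\nabla W(x))<0 .$$
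Thus, for each $v$, the proposal is accepted with probability 1 once $|x|$ is large. Dominated convergence gives $\psi(x,u)\to0$ as $|x|\to\infty$, for every $u$.

Let $\tilde P$ be the modified kernel, and let $\tilde u\sim\mathcal N\{\tau u,(1-\tau^2)I\}$. Then
$$
\frac{\tilde PV(x,u)}{V(x,u)}\le e^{-|u|^2/4}\,\mathrm E\big[e^{|\tilde u|^2/4}\psi(x,\tilde u)\big],\qquad \mathrm E\big[e^{|\tilde u|^2/4}\big]=C\exp\left\{\frac{\tau^2|u|^2}{2(1+\tau^2)}\right\}.
$$
Since $\psi$ is bounded and $\tau^2/\{2(1+\tau^2)\}<1/4$, the ratio is bounded and tends to 0 as $|u|\to\infty$, uniformly in $x$. By dominated convergence, it also tends to 0 as $|x|\to\infty$, uniformly over bounded $u$. Hence
$$\tilde PV\le V/2+C\mathbf 1_{\mathcal C}$$
for a compact set $\mathcal C$.

Since $K$ is positive and continuous, $\tilde P$ is irreducible and aperiodic, and compact sets are small. The function $V$ is bounded away from zero. For such a kernel, this drift condition implies geometric ergodicity (Meyn and Tweedie, 1993, Theorem 15.0.1). ∎
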